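# On the Cost of Local Normalization in Sum-Product Networks with Shared Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a sum-product network (SPN) can be normalized at every sum node without changing its graph or its distribution, so local normalization is usually treated as free. The known procedure, however, unties weights that were shared. We study the cost of keeping the sharing, for complete and decomposable SPNs and exact representation, while allowing any new graph and any reparametrization. First, for all $m\le s$ we construct an SPN with $O(s)$ edges and one parameter, such that a locally normalized SPN with $m$ parameters needs $\Omega(s^2/(m+\log s))$ edges to reproduce it on any parameter interval. Second, we show that near any positive parameter value one additional degree of freedom suffices, with quadratic size for one parameter and quasi-polynomial size in general. Third, we give a globally normalized SPN of polynomial size with $O(k)$ parameters whose local normalization, over the whole parameter domain, needs $2^{\Omega(k\log k)}$ edges with $o(k\log k)$ parameters, but only polynomially many with $O(k\log k)$ parameters.

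## 1 INTRODUCTION

A sum-product network [Poon and Domingos, 2011] is *locally normalized* if the weights of each sum node add up to 1. Every node is then a distribution, and samples can be drawn in one top-down pass. Peharz et al. [2015, Theorem 2] showed that any complete and consistent SPN can be brought into this form on the same graph, and concluded that local normalization costs no modeling power.

That theorem concerns one distribution at a time. A statistical model is a family of distributions, often with far fewer parameters than edges, because weights are fixed or shared. The normalization algorithm ignores this structure: a change in one shared weight can change all normalized weights, each in a different way. Can the theorem be improved so that both the size and the number of parameters stay small? We give the normalized SPN every freedom. It may have a different graph and arbitrary real constants, and its parameters may be arbitrary, even discontinuous, functions of the original ones. We consider complete and decomposable SPNs and exact representation.

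Our first result is a lower bound. There are constant-depth SPNs with $O(s)$ edges and a *single* parameter for which a locally normalized SPN with $m$ parameters needs $\Omega(s^2/(m+\log s))$ edges, however short the parameter interval. Hence any normalization method with linear output size must, in the worst case, turn one parameter into linearly many. In this respect the algorithm of Peharz et al. is optimal up to a constant factor.

Our second result is a different way to normalize. On a parameter box of inverse polynomial relative width, it adds only one degree of freedom, and this one is sometimes necessary. For a single parameter the size is $O(s^2)$, and on our hard examples it matches the lower bound up to a factor $O(\log s)$. For any number of parameters the size is quasi-polynomial.

Our third result shows that such a construction cannot extend to the whole parameter domain, even if the partition function is identically 1. We exhibit an SPN with $O(k)$ parameters for which the required size drops from $2^{\Theta(k\log k)}$ to polynomial as the number of available parameters passes $\Theta(k\log k)$.

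We follow the notation of Peharz et al. [2015]. Random variables (RVs) have finitely many states, and the leaves of an SPN are the indicator variables (IVs) $\lambda_{X=x}$. The scope $\mathbf{sc}(\mathsf N)$ of a node is the set of RVs occurring below it. All SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). The size $|\mathcal S|$ is the number of edges. Logarithms are to base 2 unless indicated.

Section 2 reviews earlier work. Section 3 defines tied SPNs and proves the first two results. Section 4 proves the third, and Section 5 concludes.

## 2 RELATED WORK

Normalization results for single SPNs were also obtained by Martens and Medabalimi [2014] and Zhao et al. [2015]. They have older counterparts for weighted grammars [Abney et al., 1999, Smith and Johnson, 2007]. Choi and Darwiche [2017] study which parameters a circuit needs in order to compute a given factor, but do not require local normalization.

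Gaps between global and local normalization are known in other settings. The label bias problem [Lafferty et al., 2001, Andor et al., 2016] arises when a local decision sees only part of the input. Lin et al. [2021] separate energy-based from autoregressive models under complexity assumptions, using normalizing constants that are hard to compute. In our setting, every new parameter may depend on all old ones, all normalizing constants take linear time, and the bounds are unconditional. We know of no earlier superlinear lower bound in this setting.

Several of our tools are borrowed. Cutting a circuit at nodes of intermediate scope is standard, and was applied to SPNs by Martens and Medabalimi [2014]. Adding up lower bounds for disjoint parts of a circuit goes back to Nechiporuk [1966]. Counting constants by transcendence degree is classical [Bürgisser et al., 1997].

Our constructions simulate one coin by others, as Bernoulli factories do [Keane and O'Brien, 1994]. Finite automata obtain rational functions of a bias by looping [Mossel and Peres, 2005], which an SPN cannot do. Instead, we absorb a signed correction into a fixed positive term, in the spirit of Hrubeš [2020], and we use the simultaneous inversion trick of Montgomery [1987].

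## 3 TIED SPNS

A *parse tree* of a node $\mathsf N$ is obtained by starting at $\mathsf N$ and following one child of every sum and all children of every product. Its weight is the product of its sum weights. It contains no node twice, and it contains exactly one IV for each RV in $\mathbf{sc}(\mathsf N)$, so it defines an *assignment*. The value $\mathsf N(\mathbf x)$ is the total weight of the parse trees whose assignment agrees with $\mathbf x$. A *context* of $\mathsf N$ is a parse tree of the root that contains $\mathsf N$, with the part below $\mathsf N$ removed.

**Definition 1 (Tied SPN).** *A tied SPN $\mathcal S$ with $k$ parameters is an SPN in which each sum edge is labeled by a positive real constant or by one of $\theta_1,\dots,\theta_k$. Substituting values $\boldsymbol\theta$ gives an SPN $\mathcal S[\boldsymbol\theta]$. Its distribution $P_{\boldsymbol\theta}$ is its output divided by its partition function. The degree $\Delta$ of $\mathcal S$ is the largest number of parameter edges in a parse tree.*

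We assume $\Delta\ge1$. Note that $\Delta\le|\mathcal S|$.

**Definition 2 (Normalization).** *Let $\Theta\subseteq(0,\infty)^k$. A tied SPN $\mathcal S'$ with $m$ parameters, over the same RVs, normalizes $\mathcal S$ on $\Theta$ if for each $\boldsymbol\theta\in\Theta$ there is an $\boldsymbol\omega\in[0,\infty)^m$ such that $\mathcal S'[\boldsymbol\omega]$ is locally normalized and has distribution $P_{\boldsymbol\theta}$. It weakly normalizes $\mathcal S$ if this holds after the weights of each sum in $\mathcal S'[\boldsymbol\omega]$ are divided by their total, which must be positive.*

The weak notion includes the strict one. It covers the practice of sharing logits and applying a softmax at each sum. In this terminology, Theorem 2 of Peharz et al. [2015] says that every $\mathcal S$ is normalized on $(0,\infty)^k$ by a network with the same graph and one parameter per sum edge.

Our constructions use *coins*, which are pairs of parameters set to $w$ and $1-w$. Consider an acyclic random procedure with finitely many states. Suppose each step branches with constant probabilities or according to a coin, and the procedure ends by selecting one of several nodes of equal scope. Making each state a sum node gives a locally normalized mixture of these nodes. We describe networks by such procedures where convenient.

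### 3.1 Parameters vs. Size

**Theorem 1.** *For all integers $s\ge2$ and $1\le m\le s$, there is a tied SPN $\mathcal S$ over binary RVs with one parameter, constant depth and $O(s)$ edges, such that the following holds. If $\mathcal S'$ has at most $m$ parameters and weakly normalizes $\mathcal S$ on some interval of positive length, then*

$$|\mathcal S'|\ \ge\ \frac{s^2}{4096\,(m+\lceil\log s\rceil)}.$$

The idea is to let many sum nodes depend on the partition functions of a few shared sub-SPNs. After normalization, these sub-SPNs have mass 1 and no longer pass on this information. We show that it must then be stored many times, in disjoint parts of the network.

**Construction.** Let

$$r=64\lceil\log s\rceil,\qquad G=\lceil 64m/r\rceil,\qquad D=\lceil s/(Gr)\rceil .$$

Then

$$64m\le Gr\le64m+r,\qquad s\le GrD=O(s).\tag{1}$$

Choose $\lceil\sqrt{GD}\rceil$ binary words of length $L_0=O(\log s)$ with pairwise Hamming distances in $[L_0/4,3L_0/4]$. Random words have this property with positive probability, by Hoeffding's inequality. Concatenate them in pairs to obtain $GD$ distinct words $c_v$ of length $L=2L_0$. For $v\ne v'$, the word $c_v$ has distance at least $L/8$ from both $c_{v'}$ and its complement $\bar c_{v'}$. Divide the indices $v$ into $G$ groups of size $D$, and let $g(v)$ be the group of $v$.

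The RVs form an $r\times L$ array $\mathbf X$ with rows $\mathbf X_i$, and an $r\times D$ array $\mathbf Y$. Choose $GrD$ positive constants $a_{g,i,d}$ that are algebraically independent over $\mathbb Q$. Define

$$\mathsf E_i=\prod_{d=1}^D\lambda_{Y_{i,d}=0},\qquad \mathsf F_{g,i}=\prod_{d=1}^D\big(\theta\,\lambda_{Y_{i,d}=1}+a_{g,i,d}\,\lambda_{Y_{i,d}=0}\big),$$

$$\mathcal S=\sum_v\ \prod_{i=1}^r\Big([\mathbf X_i=c_v]\,\mathsf E_i+[\mathbf X_i=\bar c_v]\,\mathsf F_{g(v),i}\Big).\tag{2}$$

Each bracket is a product of IVs, formed from two shared nodes for its two halves. These shared nodes take $O(r\sqrt{GD}\,L_0)=O(s)$ edges, and the rest takes $O(GrD)=O(s)$. The parameter has a simple meaning: it multiplies the weight of a state by $\theta$ for each 1 in $\mathbf Y$.

For $b\in\{0,1\}^r$, let $\mathbf x(v,b)$ be the array whose row $i$ is $c_v$ if $b_i=0$ and $\bar c_v$ if $b_i=1$. These $2^r$ arrays form *block* $v$. Arrays in different blocks differ in at least $rL/8$ positions. The marginal of $\mathbf X$ is supported on the blocks, and

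$$P_\theta(\mathbf x(v,b))=\frac1{Z(\theta)}\prod_{i=1}^r z_{g(v),i}(\theta)^{b_i},\qquad z_{g,i}(\theta)=\prod_{d=1}^D(\theta+a_{g,i,d}),\tag{3}$$

where $Z(\theta)$ is the partition function.

**Reduction.** Let $\mathcal S'$ be as in the theorem. We may assume $|\mathcal S'|\le s^2$. A vector $\boldsymbol\omega$ has only finitely many possible zero patterns. Hence the interval contains distinct rationals $\theta^{(1)},\dots,\theta^{(D)}$ whose vectors $\boldsymbol\omega^{(1)},\dots,\boldsymbol\omega^{(D)}$ have the same zero pattern. Delete the edges of weight zero and all unreachable nodes, and divide the weights of each sum by their total.

Now set the IVs of $\mathbf Y$ to 1. By local normalization, every node with scope inside $\mathbf Y$ has value 1 and can be deleted. Contract products with one child, and split the others into binary products.

Call the resulting graph $\mathcal T$. It has at most $s^2$ internal nodes. For each $t\le D$ it carries positive, locally normalized weights with which it computes (3) at $\theta^{(t)}$. In particular, the assignment of every parse tree of its root lies in a block.

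Call a node of $\mathcal T$ a *$v$-node* if its scope has fewer than $rL/8$ elements and it occurs in a parse tree of the root whose assignment lies in block $v$. Call a node *varying* if its parse trees have at least two different assignments. We need two lemmas.

**Lemma 1.** *(i) All descendants of a $v$-node are $v$-nodes. (ii) Two assignments of a $v$-node differ only in entire rows contained in its scope. (iii) A varying node is a $v$-node for at most one $v$.*

*Proof.* Take a parse tree through the $v$-node $\mathsf N$ with assignment in block $v$, and replace the part below $\mathsf N$ by any parse tree of $\mathsf N$. Fewer than $rL/8$ positions change, so the new assignment is again in block $v$. This proves (i).

Two arrays obtained in this way lie in one block and agree outside $\mathbf{sc}(\mathsf N)$, which proves (ii).

If $\mathsf N$ is varying, its scope therefore contains an entire row. On this row, every assignment of $\mathsf N$ equals $c_v$ or $\bar c_v$, and this determines $v$. □

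Let $\kappa_v$ be the list of constants that label, in $\mathcal S'$, the sum edges leaving varying $v$-nodes. By Lemma 1(iii),

$$\sum_v|\kappa_v|\le|\mathcal S'|.\tag{4}$$

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $\boldsymbol\omega^{(1)},\dots,\boldsymbol\omega^{(D)}$, and let $\mathbb F_v=\mathbb F(\kappa_v)$.

**Lemma 2.** *For every $v$ and $t$, the $r$ numbers $z_{g(v),i}(\theta^{(t)})$, $i=1,\dots,r$, have transcendence degree at most $31r/32$ over $\mathbb F_v$.*

*Proof.* Use the weights belonging to $t$. A node that is not varying is a point mass, by local normalization, so its values are 0 and 1. The weights of a varying $v$-node lie in $\mathbb F_v$. By Lemma 1(i) and induction, all values of all $v$-nodes lie in $\mathbb F_v$.

Call $\mathsf U$ a *cut node* if $rL/16\le|\mathbf{sc}(\mathsf U)|<rL/8$. Cut nodes are internal, so there are at most $s^2$ of them. Every parse tree of the root contains one, as is seen by always descending to the child of larger scope. Order the cut nodes so that ancestors precede descendants, and group the parse trees by the first cut node they contain. No earlier cut node lies below $\mathsf U$, so

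$$P_{\theta^{(t)}}(\mathbf x)=\sum_{\mathsf U}\gamma_{\mathsf U}(\mathbf x)\,\mathsf U(\mathbf x).\tag{5}$$

Here $\gamma_{\mathsf U}(\mathbf x)$ is the total weight of the contexts of $\mathsf U$ that agree with $\mathbf x$ and contain no earlier cut node. It depends only on the positions outside $\mathbf{sc}(\mathsf U)$.

Let $\mathbf x=\mathbf x(v,b)$. Only $v$-nodes $\mathsf U$ contribute to (5), and the scope of each meets at least $r/16$ rows. If row $i$ lies entirely in this scope, then $\gamma_{\mathsf U}(\mathbf x)$ does not depend on $b_i$. If it lies partly in the scope, then by Lemma 1(ii) only one value of $b_i$ is compatible with $\mathsf U(\mathbf x)\ne0$. Thus, as $b$ varies, at most $2^{15r/16}$ values of $\gamma_{\mathsf U}$ occur in nonzero terms.

It follows that the probabilities of the arrays in block $v$ span a vector space over $\mathbb F_v$ of dimension at most

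$$s^2\,2^{15r/16}\le2^{31r/32}.$$

By (3), the same holds for the products of subsets of the $r$ given numbers. If $q$ of these numbers are algebraically independent over $\mathbb F_v$, their $2^q$ subset products are linearly independent. Hence $q\le31r/32$. □

*Proof of Theorem 1.* The polynomial $z_{g,i}$ is monic of degree $D$. Its coefficients therefore lie in the field generated by its values at the $D$ rational points $\theta^{(t)}$, and its roots $-a_{g,i,d}$ are algebraic over this field. So the $GrD$ numbers $z_{g,i}(\theta^{(t)})$ have transcendence degree $GrD$ over $\mathbb Q$.

Let $e_g$ be the transcendence degree over $\mathbb F$ of the $rD$ numbers belonging to group $g$. The field $\mathbb F$ has at most $mD$ generators. Subadditivity of transcendence degree and (1) give

$$\sum_g e_g\ \ge\ GrD-mD\ \ge\ \tfrac{63}{64}\,GrD .$$

On the other hand, applying Lemma 2 for all $t$ gives

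$$e_{g(v)}\le|\kappa_v|+\tfrac{31}{32}\,rD\qquad\text{for every }v.$$

Each group contains $D$ blocks. With (4) we obtain

$$|\mathcal S'|\ \ge\ D\sum_g\Big(e_g-\tfrac{31}{32}rD\Big)\ \ge\ \frac{GrD^2}{64}\ \ge\ \frac{s^2}{64\,Gr}.$$

By (1), $Gr\le64(m+\lceil\log s\rceil)$, which completes the proof. □

**Corollary 1.** *No transformation weakly normalizes every one-parameter tied SPN of size $s$ on some interval using $O(s)$ edges and $o(s)$ parameters.*

Almost all choices of the $a_{g,i,d}$ are algebraically independent, so the hard constants are typical. They can also be taken rational. Up to the values of their constants, only finitely many networks $\mathcal S'$ are smaller than the bound. By the Tarski–Seidenberg theorem, the choices of $a_{g,i,d}$ for which one of these networks succeeds form a semialgebraic set. This set has measure zero and is therefore nowhere dense.

### 3.2 One Additional Degree of Freedom

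The algorithm of Peharz et al. divides by the partition function of every sum node. We now show that, near a reference point, only one division has to depend on the parameters.

**Theorem 2.** *Let $\mathcal S$ be a tied SPN with $s$ edges, $n\ge2$ RVs, $k$ parameters and degree $\Delta$, and let $\boldsymbol\theta^0\in(0,\infty)^k$. For some $\eta=\Omega(1/(s\Delta))$, there is a tied SPN whose parameters are $k+1$ coins and which normalizes $\mathcal S$ on the box $\prod_j[(1-\eta)\theta_j^0,\theta_j^0]$. It has $s^{O(\log n)}$ edges. For $k=1$, $O(s\Delta)$ edges suffice.*

*Proof.* Make all products binary. Move each parameter onto a new sum with a single child, called a *parameter node*, so that all other sums carry only constants. Let $V=O(s)$ be the number of nodes, and let $h_{\mathsf N}\le V$ be the largest number of nodes in a parse tree of $\mathsf N$. Put

$$\sigma=\frac1{2V},\qquad\eta=\frac\sigma\Delta,\qquad\mu_{\mathsf N}=\sigma h_{\mathsf N}\le\frac12 .$$

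For $\boldsymbol\theta$ in the box, write $\tau_j=\theta_j/\theta_j^0=1-\eta w_j$ with $w_j\in[0,1]$. The $w_j$ are our first $k$ coins. A toss with success probability $\tau_j$ takes one constant branching and one toss of $w_j$.

Let $Q_{\mathsf N}$ be the distribution of $\mathsf N$ at $\boldsymbol\theta^0$. By Theorem 2 of Peharz et al. [2015], all $Q_{\mathsf N}$ are computed by one locally normalized copy of the graph, with constant weights.

Let $f_{\mathsf N}$ be the function computed by $\mathsf N$ at $\boldsymbol\theta$, divided by the partition function of $\mathsf N$ at $\boldsymbol\theta^0$. Write its total mass as $1-d_{\mathsf N}$. Draw a parse tree of $\mathsf N$ with the normalized weights at $\boldsymbol\theta^0$, and let $j_1,\dots,j_\ell$ be the indices of its parameter nodes. Then

$$d_{\mathsf N}=\mathbb E\big[1-\tau_{j_1}\cdots\tau_{j_\ell}\big]=\eta\;\mathbb E\sum_{i=1}^{\ell}\tau_{j_1}\cdots\tau_{j_{i-1}}w_{j_i}\ \le\ \sigma.\tag{6}$$

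Define a function $R_{\mathsf N}$ by

$$f_{\mathsf N}=\mu_{\mathsf N}R_{\mathsf N}+(1-d_{\mathsf N}-\mu_{\mathsf N})\,Q_{\mathsf N}.\tag{7}$$

We construct locally normalized nodes for all $R_{\mathsf N}$, from the leaves upwards. We use *switches*

$$\langle A,B\rangle_{\mathsf C}=(1-d_{\mathsf C}/\sigma)\,A+(d_{\mathsf C}/\sigma)\,B,$$

which are implemented below. For a leaf, $R_{\mathsf N}=Q_{\mathsf N}$. The other cases follow by substituting (7) for the children.

*Parameter node* with label $\theta_j$ and child $\mathsf C$. Here $f_{\mathsf N}=\tau_jf_{\mathsf C}$ and $\mu_{\mathsf N}=\mu_{\mathsf C}+\sigma$, so

$$\mu_{\mathsf N}R_{\mathsf N}=\mu_{\mathsf C}\big(\tau_jR_{\mathsf C}+(1-\tau_j)Q_{\mathsf C}\big)+\sigma Q_{\mathsf C}.\tag{8}$$

*Other sum,* with normalized weights $q_{\mathsf C}$ at $\boldsymbol\theta^0$. Here $f_{\mathsf N}$, $Q_{\mathsf N}$ and $d_{\mathsf N}$ are the $q$-averages of the corresponding quantities of the children, and $\mu_{\mathsf N}\ge\mu_{\mathsf C}+\sigma$. So

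$$\mu_{\mathsf N}R_{\mathsf N}=\sum_{\mathsf C}q_{\mathsf C}\Big(\mu_{\mathsf C}R_{\mathsf C}+(\mu_{\mathsf N}-\mu_{\mathsf C}-\sigma)Q_{\mathsf C}+\sigma\langle Q_{\mathsf C},Q_{\mathsf N}\rangle_{\mathsf C}\Big).\tag{9}$$

*Product* with children 1 and 2. Here $f_{\mathsf N}=f_1f_2$, $1-d_{\mathsf N}=(1-d_1)(1-d_2)$ and $\mu_{\mathsf N}=\mu_1+\mu_2+\sigma$. So

$$\begin{aligned}\mu_{\mathsf N}R_{\mathsf N}={}&\mu_1\mu_2R_1R_2+(\sigma+\mu_1\mu_2)Q_1Q_2\\&+\mu_1\big((1-\mu_2-\sigma)R_1Q_2+\sigma\langle R_1Q_2,Q_1Q_2\rangle_2\big)\\&+\mu_2\big((1-\mu_1-\sigma)Q_1R_2+\sigma\langle Q_1R_2,Q_1Q_2\rangle_1\big).\end{aligned}\tag{10}$$

In each of (8)–(10), the constant coefficients are nonnegative and add up to $\mu_{\mathsf N}$. All sums are complete and all products are decomposable. The construction therefore takes $O(s)$ locally normalized edges and $O(s)$ switches.

At the root, (7) gives

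$$P_{\boldsymbol\theta}=uR+(1-u)Q,\qquad u=\frac{\mu}{1-d}\in[0,1].$$

This $u$ is the last coin.

---

**Algorithm 1** The switch $\langle A,B\rangle_{\mathsf C}$

1. Draw $i$ uniformly from $\{1,\dots,\Delta\}$.
2. Generate a parse tree of $\mathsf C$ depth first, with the normalized weights at $\boldsymbol\theta^0$. At each product, visit the child of smaller scope first.
3. At each of the first $i-1$ parameter nodes met, toss its $\tau_j$. On failure, select $A$ and stop.
4. At the $i$-th parameter node, toss its $w_j$. Select $B$ on success and $A$ on failure, and stop.
5. If the tree ends earlier, select $A$.

---

By (6), Algorithm 1 selects $B$ with probability $d_{\mathsf C}/(\eta\Delta)=d_{\mathsf C}/\sigma$. Its state consists of a counter, the current node and a stack of pending children. Each stack entry corresponds to at least a halving of the scope, so there are at most $\log n$ entries. A switch thus has $s^{O(\log n)}$ edges.

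For $k=1$, equation (6) reads

$$\frac{d_{\mathsf C}}\sigma=\sum_{i=1}^\Delta\frac{\Pr[\ell\ge i]}\Delta\,\tau^{i-1}w.$$

A switch then consists of a chain of $\Delta$ tosses and one sum with constant weights, which selects either $A$ or an entry point of the chain. It has $O(\Delta)$ edges. □

The SPN (2) has degree $rD=O(s\log s/(m+\log s))$. Theorem 2 normalizes it on an interval with two coins and $O(s^2\log s/(m+\log s))$ edges. So Theorem 1 is tight for this SPN up to a factor $O(\log s)$ whenever $m\ge4$, and the bound $O(s\Delta)$ is optimal up to the same factor.

The additional coin cannot be avoided in general. Consider two independent bits with success probabilities $p=\theta/(1+\theta)$ and $p'=\theta/(2+\theta)$, so that $(1+p')(2-p)=2$. In a network of constant branchings and one coin $w$, both probabilities are polynomials in $w$. Polynomials that satisfy this equation at infinitely many points are constant.

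## 4 THE WHOLE PARAMETER DOMAIN

In Theorem 2, the additional coin accounts for the partition function. One might hope that an SPN whose partition function is identically 1 can be normalized cheaply everywhere. The next theorem rules this out.

**Theorem 3.** *For all integers $J\ge k\ge2$, there is a tied SPN $\mathcal S$ over ternary RVs with $O(kJ^2)$ edges, whose parameters are $k+1$ coins $\theta_0,\dots,\theta_k$, and whose partition function is 1 on the set $\Theta$ where all $\theta_i\in(0,1)$. It has the following properties.*

*(a) If $\mathcal S'$ has $m$ parameters and normalizes $\mathcal S$ on $\Theta$, then $|\mathcal S'|\ge J^k/2^m$. If it does so weakly, then $|\mathcal S'|\ge J^k/(m+1)^{m+1}$.*

*(b) $\mathcal S$ can be normalized on $\Theta$ with its own coins and $J^{O(k)}$ edges.*

*(c) $\mathcal S$ can be normalized on $\Theta$ with $O(k\log J)$ parameters and $J^{O(1)}$ edges.*

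For $J=k$, the required size is $2^{\Theta(k\log k)}$ when $2k+2\le m\le\frac12k\log k$. It becomes polynomial once $m$ is a sufficiently large multiple of $k\log k$. For weak normalization, fix any positive integer $C$ and take $J=k^{C+2}$. Then $\mathcal S$ has polynomial size, but $Ck$ parameters require at least $k^k$ edges for large $k$.

*Proof.* The RVs are $X_{i,j}\in\{0,1,\bot\}$ for $1\le i\le k$ and $1\le j\le J$. Let

$$\mathcal S=\prod_{i,j}\frac{\theta_i\lambda_{X_{i,j}=1}+\theta_0^{\,j}\lambda_{X_{i,j}=0}}2+(1-z)\prod_{i,j}\lambda_{X_{i,j}=\bot},\qquad z=\prod_{i,j}\frac{\theta_i+\theta_0^{\,j}}2 .$$

Each power $\theta_0^{\,j}$ is implemented by a chain of $j$ sums.

To obtain the factor $1-z$, consider the following procedure. For each $(i,j)$ in turn, a fair choice decides whether to toss $\theta_i$ once or $\theta_0$ $j$ times. All tosses succeed with probability $z$. Direct every failure edge to the node $\prod\lambda_{X_{i,j}=\bot}$, and delete the final success edges. This computes the second term with $O(kJ^2)$ edges.

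The partition function is $z+(1-z)=1$. Either all RVs equal $\bot$ or none does. Conditioned on the latter event, they are independent, and $X_{i,j}=1$ has probability $\theta_i/(\theta_i+\theta_0^{\,j})$.

**(a)** Contract the products of $\mathcal S'$ that have one child. The root is then a mixture of products of full scope. Consider such a product with positive mixture weight. Its support is a Cartesian product over a nontrivial partition of the RVs, and is contained in the support of $P_{\boldsymbol\theta}$. Hence this product is either the point mass at $(\bot,\dots,\bot)$, or it never produces $\bot$.

Fix $\alpha\in\{1,\dots,J\}^k$. Put $\theta_0=t^2$ and $\theta_i=t^{2\alpha_i+1}$, and let $t\to0$ along a sequence. Conditioned on the absence of $\bot$, the distribution tends to the point mass at the array $\mathbf x^\alpha$ with $x^\alpha_{i,j}=1$ exactly when $j>\alpha_i$. This conditional distribution is a mixture of product nodes of $\mathcal S'$. Along a subsequence, one fixed product node $\mathsf U$ therefore satisfies $\mathsf U(\mathbf x^\alpha)\to1$.

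Pass to a further subsequence along which all normalized weights converge. With the limit weights, $\mathsf U$ is the point mass at $\mathbf x^\alpha$. The support of a node depends only on which edges have weight zero. So $\alpha$ is determined by $\mathsf U$ and the set of edges with limit weight zero.

There are at most $|\mathcal S'|$ choices for $\mathsf U$. For strict normalization, the edge set is determined by which parameters tend to zero, which leaves at most $2^m$ choices.

For weak normalization, choose the subsequence so that the zero pattern of $\boldsymbol\omega$ is fixed and all ratios between nonzero members of $1,\omega_1,\dots,\omega_m$ converge in $[0,\infty]$. This ranks the $m+1$ quantities by order of magnitude, with ties allowed and zeros last. Constants have the rank of 1. An edge has positive limit weight exactly when its label has the highest rank at its sum node. There are at most $(m+1)^{m+1}$ rankings.

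Both bounds follow, since $\alpha$ takes $J^k$ values.

**(b)** Each array $\mathbf x$ without $\bot$ has probability $2^{-kJ}\prod_{i=0}^k\theta_i^{e_i(\mathbf x)}$, with exponents at most $A=kJ^2$. Let $N_e$ be the number of arrays with exponent vector $e$.

Toss each coin $A$ times, and record only the numbers $H_0,\dots,H_k$ of successes. Then select $e$ with probability

$$2^{-kJ}N_e\prod_{i=0}^k\binom{H_i}{e_i}\Big/\binom A{e_i}.$$

These probabilities add up to at most 1. With the remaining probability, select $(\bot,\dots,\bot)$. The $i$-th quotient has expectation $\theta_i^{e_i}$, so $e$ is selected with the correct probability.

Finally, generate a uniformly random array with exponent vector $e$, one RV at a time, remembering the unused part of $e$. This step needs only constant weights. The total size is $(A+1)^{O(k)}=J^{O(k)}$.

**(c)** Use one new coin for $z$. It remains to simulate, for each pair $p=(i,j)$, a toss with probability $\rho_p/(1+\rho_p)$, where

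$$\rho_p=\frac{\min(\theta_i,\theta_0^{\,j})}{\max(\theta_i,\theta_0^{\,j})}.$$

Let $j_i$ be the number of $j\le J$ with $\theta_0^{\,j}\ge\theta_i$. This number determines which state of $X_{i,j}$ has the above probability. Moreover,

$$\rho_{i,j}=\rho_{i,j_i}\,\theta_0^{\,j_i-j}\quad(j\le j_i),\qquad\rho_{i,j}=\rho_{i,j_i+1}\,\theta_0^{\,j-j_i-1}\quad(j>j_i).$$

So every $\rho_p$ is a product of at most $J$ factors, taken from at most $2k+1$ *base numbers* in $(0,1]$.

Put $\delta=1/(2kJ^2)$ and $\beta=1-\delta$. Round each base number $\rho$ up to $\tilde\rho=\beta^a$, where $a=\min(\lfloor\log_\beta\rho\rfloor,\delta^{-2})$. The error is at most $\delta$, also in the capped case, where $\beta^a\le\exp(-1/\delta)\le\delta$. Let $\tilde\rho_p$ be the product of the rounded factors of $\rho_p$. Then $0\le\tilde\rho_p-\rho_p\le J\delta$, and hence

$$\phi_p:=\frac{1+\rho_p}{1+\tilde\rho_p}\in[1-J\delta,\,1],\qquad u:=\frac1{2\prod_p\phi_p}\in[\tfrac12,1].$$

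Store the $j_i$ and the exponents $a$ in binary, in $O(k\log J)$ coins of bias 0 or 1. Add a coin $\rho/\tilde\rho$ for each base number, and one coin $u$.

From the stored bits, a procedure can compute $\tilde\rho_p$ as a power of $\beta$. There are only $J^{O(1)}$ possible exponents, so it can then branch with any probability that depends only on $\tilde\rho_p$. It can toss $\rho_p/\tilde\rho_p$, which is a product of coins. It can therefore also toss

$$\phi_p=\frac1{1+\tilde\rho_p}+\frac{\tilde\rho_p}{1+\tilde\rho_p}\cdot\frac{\rho_p}{\tilde\rho_p}.$$

Finally,

$$\frac{\rho_p}{1+\rho_p}=\frac{2\tilde\rho_p}{1+\tilde\rho_p}\cdot\frac{\rho_p}{\tilde\rho_p}\cdot u\cdot\prod_{p'\ne p}\phi_{p'} .$$

All factors lie in $[0,1]$. The procedure tosses them in turn and succeeds if all tosses succeed. It stores a constant number of integers of size $J^{O(1)}$, so it has $J^{O(1)}$ states. The product of the resulting $kJ$ univariate nodes is the required conditional distribution. □

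Part (a) uses only supports and limits. It therefore remains true if $\mathcal S'$ merely reproduces all probabilities up to a multiplicative factor that does not depend on $\boldsymbol\theta$.

## 5 CONCLUSION

Local normalization is free for a single distribution, but not for a model with shared weights. Already with one parameter, every method of linear size needs linearly many new parameters in the worst case. On a short interval, two coins suffice at quadratic size, and this size is optimal up to a logarithmic factor. Over the whole parameter domain, keeping the number of parameters within a constant factor can cost size exponential in that number.

Our lower bounds do not cover approximation with additive error. We also leave open whether the quasi-polynomial size in Theorem 2 is necessary when there are many parameters.
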